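# Detectability of polynomial effects via sliced inverse moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse regression methods select variables by slicing the response and comparing a few averages of each predictor across slices. The SIRI procedure of Jiang and Liu (2014) compares means and variances, and its theory assumes that this comparison reveals every relevant predictor. We consider which comparisons make such an assumption unnecessary. Suppose that a predictor enters the response as a polynomial of degree $k$, with coefficients that are independent of it, have finite moments and are otherwise arbitrary. Define the rank of a score function as the first power of the predictor with which it is correlated. We show that finitely many scores detect every such effect if and only if their span contains a function whose rank is a multiple of $2k$. Thus means and variances suffice exactly when $k=1$, and consecutive moments must be taken up to order $2k$. The same criterion governs stepwise selection among correlated normal predictors. When $k$ is a power of two, the criterion is sharp for Hermite scores even with fixed coefficients: for any two consecutive multiples of $2k$, an explicit polynomial regression escapes all orders between them.

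## 1. Introduction

A search for interactions among many predictors is expensive because the number of candidate terms grows rapidly with their order. Inverse modeling avoids this search by asking, one predictor at a time, whether its distribution changes with the response. In practice only a few features of that distribution are examined, and their choice determines which effects can be found.

### 1.1. Sliced inverse moments in variable selection

Sliced inverse regression [Li (1991)] divides the range of a response $Y$ into slices $S_1,\ldots,S_H$ and compares the slice means of $\mathbf X=(X_1,\ldots,X_p)^T$. Jiang and Liu (2014) brought in the slice variances. Given a selected set $\mathcal C$, their procedure SIRI evaluates a candidate $X_j$ by

$$
\widehat D^*_{j|\mathcal C}=\log\widehat\sigma^2_{j|\mathcal C}-\sum_{h=1}^H\frac{n_h}{n}\log\bigl[\widehat\sigma^{(h)}_{j|\mathcal C}\bigr]^2. \tag{1.1}
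$$

The variances are those of the residuals from the linear regression of $X_j$ on $\mathbf X_{\mathcal C}$, fitted to all $n$ observations or to the $n_h$ observations in slice $h$. Taking $\mathcal C=\varnothing$ gives their screening rule SIS\*.

Jiang and Liu prove consistency under detectability assumptions on the law of $\mathbf X$ given $Y$. Their simulations start instead from forward models, such as $Y=X_1X_2X_3+\varepsilon$ and $Y=X_1^2X_2+\varepsilon$, and SIRI finds the relevant predictors. This suggests two questions. When does the form of a forward model guarantee detection? If means and variances are not enough, what must be compared instead?

### 1.2. Introducing complete scores

Let the predictors be independent $N(0,1)$ variables. Suppose that $Y=a_0+a_1X_1$, where $a_0$ and $a_1$ are square integrable functions of the other predictors and the noise. Then $\mathbb E[(X_1^2-1)Y^2]=2\mathbb E a_1^2$. The first two inverse moments therefore reveal $X_1$, however many predictors interact with it.

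Now consider

$$
Y=X_5\,(X_1^2-X_2^2-X_3^2-X_4^2)+\varepsilon. \tag{1.2}
$$

Here $\mathbb E[(X_2^2-1)Y^2]=16$, so $X_2$ is revealed. We will show, however, that $X_1$ has mean zero and variance one in every slice of every slicing scheme. It is also uncorrelated with the other predictors in every slice.

Raising the order of the moment does not always help. Let $\mathrm{He}_r$ be the monic Hermite polynomial of degree $r$. Slice averages of $\mathrm{He}_4(X_1)$ reveal every effect that is quadratic in $X_1$. Those of $\mathrm{He}_6(X_1)$ do not, while those of $\mathrm{He}_8(X_1)$ do. We call a family of functions *complete* for a degree if it reveals all effects of that degree. Our main result characterizes all finite complete families, polynomial or not, by a divisibility condition. It does not require normal predictors.

### 1.3. Related work

Second inverse moments were used for dimension reduction by Cook and Weisberg (1991) and Li and Wang (2007), and third moments by Yin and Cook (2003). Portier and Delyon (2011) gave sufficient conditions for the first two inverse moments to recover the whole central subspace. In variable selection, SIRI extends the method of Zhong et al. (2012). The later procedure of Li and Liu (2017) relaxes its distributional assumptions but retains a stepwise detectability condition.

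The closest results concern normal predictors. For a fixed polynomial regression function, Chen and Meka (2020) showed that the second inverse moment reveals at least one relevant direction. They found the other directions by conditioning, and left open whether a single thresholded second-moment matrix reveals them all. Damian et al. (2024) defined the generative exponent of a single-index model as the least $r\ge1$ with $\mathbb E(\mathrm{He}_r(X)\mid Y)\ne0$. It is at most two for polynomial links, and they constructed nonpolynomial links with arbitrary exponent. Damian, Lee and Bruna (2025) developed the multi-index theory. These results do not determine which functions suffice for effects of a given degree.

The easy direction of our criterion uses powers of the response, a device also used by Lee et al. (2024). The converse requires a model that cancels an arbitrary prescribed family of scores for all slicing schemes at once. Our fixed-coefficient examples use the classical product identity for chi-square variables [Wilks (1932)].

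Section 2 defines scores and relates them to (1.1). Section 3 states the results for screening, stepwise selection and fixed coefficients. Section 4 discusses what remains open, and the Appendix contains the proofs.

## 2. Variable selection via sliced scores

### 2.1. The population statistic

For fixed slices with probabilities $s_h>0$, let $D^*_{j|\mathcal C}$ be the limit of (1.1) as $n\to\infty$. Let $Z_{j|\mathcal C}$ be the residual from the population linear regression of $X_j$ on $\mathbf X_{\mathcal C}$, with intercept, scaled to unit variance.

**Proposition 1.**

(a) *Suppose that $\mathbf X$ has a density and finite second moments, and put $Z=Z_{j|\mathcal C}$. Then $D^*_{j|\mathcal C}=0$ if and only if $Z$, $Z^2-1$ and $ZX_i$, $i\in\mathcal C$, have mean zero in every slice.*

(b) *Let $U$ be integrable with mean zero. Then $\mathbb E(U\mid Y)=0$ if and only if $U$ has mean zero in every slice of every scheme. If this fails and $Y$ has a continuous distribution, then for all large $H$ the scheme with $H$ equiprobable slices has a nonzero slice mean.*

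Part (b) lets us condition on $Y$ and dispense with the choice of slices. Under the normal working model of Jiang and Liu, $D^*_{j|\mathcal C}$ is the quantity controlled by their detectability conditions. Our counterexamples are forward models and do not contradict their theorems.

### 2.2. Scores, ranks and polynomial effects

Write $X$ for a single predictor and $\mu$ for its law.

**Condition 1.** The support of $\mu$ is infinite, and $\mathbb E e^{c|X|}<\infty$ for some $c>0$.

**Definition 1 (Effect of degree $k$).** The predictor $X$ has an effect of degree $k\ge1$ if

$$
Y=a_0+a_1X+\cdots+a_kX^k, \tag{2.1}
$$

where $(a_0,\ldots,a_k)$ is independent of $X$, has finite moments of all orders, and satisfies $\Pr(a_k\ne0)>0$.

With independent predictors, the coefficients may depend in any way on the other predictors and the noise, subject to the moment condition. Model (2.1) thus allows interactions of every order, heteroscedastic errors and latent classes. It covers every relevant predictor in Scenarios 2.1–2.5 of Jiang and Liu (2014).

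**Definition 2 (Complete scores).** A score is a function $\psi\in L^2(\mu)$ with $\mathbb E\psi(X)=0$. A linear space $\mathcal V$ of scores *detects* $X$ if, for some $\psi\in\mathcal V$, the variable $\mathbb E(\psi(X)\mid Y)$ is not almost surely zero. The space is *complete for degree $k$* if it detects $X$ in every model (2.1).

By Proposition 1, SIS\* corresponds to the space of centered polynomials of degree at most two.

**Definition 3 (Rank).** The rank of a nonzero score $\psi$ is the least $r\ge1$ for which $\mathbb E[\psi(X)X^r]\ne0$.

Under Condition 1, polynomials are dense in $L^2(\mu)$, so every rank is finite. The orthogonal polynomial of degree $r$ has rank $r$. For normal $X$, this notion is the Hermite rank of Taqqu (1975).

## 3. Theoretical results

### 3.1. Complete scores for screening

**Theorem 1.** *Under Condition 1, a finite-dimensional space $\mathcal V$ of scores is complete for degree $k$ if and only if it contains a score whose rank is a multiple of $2k$.*

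*If it contains no such score, then it fails to detect an effect of degree $k$ of the form*

$$
Y=g_J(X)+\varepsilon. \tag{3.1}
$$

*Here $g_1,\ldots,g_L$ are fixed polynomials, $L\le2\dim\mathcal V+1$, and the class label and error $(J,\varepsilon)$ are jointly independent of $X$.*

Model (3.1) is a finite mixture of polynomial regressions with a separate error density in each class. The theorem says that only the ranks of the scores matter. No combination of scores with other ranks can replace a rank divisible by $2k$.

**Corollary 1.** *Under Condition 1:*

(a) *The first $m$ inverse moments are complete for degree $k$ if and only if $m\ge2k$. In particular, the scores of SIS\* are complete exactly when $k=1$.*

(b) *A single score is complete for all degrees $1,\ldots,k$ if and only if its rank is a multiple of $2\operatorname{lcm}(1,\ldots,k)$.*

(c) *No finite family of scores is complete for all degrees.*

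Indeed, the ranks in (a) are $1,\ldots,m$, and a space of dimension $m$ has exactly $m$ distinct ranks. For example, with a normal predictor, $\mathrm{He}_{12}$ alone detects every linear, quadratic and cubic effect. The ten other Hermite polynomials of degree at most eleven, omitting $\mathrm{He}_6$, all miss one and the same cubic effect.

Part (a) also shows that the largest generative exponent of an effect of degree $k$ is exactly $2k$, and that a finite mixture attains it. This matters when $X=\boldsymbol\beta^T\mathbf X$ for an unknown unit vector $\boldsymbol\beta$ and standard normal $\mathbf X$. By Theorem 1 of Damian, Lee and Bruna (2025), if the exponent is $r$ and $n=O(p^{r/2-\gamma})$ with $\gamma>0$, polynomial tests of degree $O(\log^2p)$ cannot weakly separate the model from independence. For our mixtures the threshold is therefore $p^k$, whereas a single polynomial regression can be learned from nearly linearly many observations [Chen and Meka (2020)].

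### 3.2. Stepwise selection with correlated predictors

Let $\mathbf X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and let

$$
Y=f(\mathbf X), \tag{3.2}
$$

where $f$ is a random polynomial of degree at most $K$. Its coefficients are independent of $\mathbf X$ and have finite moments of all orders. An additive error is absorbed in the constant term. The relevant set $\mathcal A$ consists of the indices $j$ with $\Pr(\partial_jf\not\equiv0)>0$.

**Definition 4 (Stepwise complete).** A space $\mathcal V$ of scores for $N(0,1)$ is stepwise complete for degree $K$ if, in every model (3.2) and for every $\mathcal C\not\supset\mathcal A$, it detects $Z_{j|\mathcal C}$ for some $j\in\mathcal A\setminus\mathcal C$.

**Theorem 2.**

(a) *A finite-dimensional space $\mathcal V$ is stepwise complete for degree $K$ if and only if, for each $k\le K$, it contains a score whose rank is a multiple of $2k$.*

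(b) *If $K\le2$ and only the constant term of $f$ is random, then $\mathrm{He}_2$ alone has the detection property in Definition 4.*

When $\mathcal C\supset\mathcal A$, every remaining residual is independent of $Y$. With stepwise complete scores, the population version of forward addition followed by backward deletion therefore ends exactly at $\mathcal A$. One may use $\mathrm{He}_2,\mathrm{He}_4,\ldots,\mathrm{He}_{2K}$, and each step still examines at most $p$ candidates.

Part (b) shows that the scores of SIRI suffice for every quadratic regression under every nonsingular normal design. With correlated predictors, this guarantee already fails for pure three-way interactions.

**Example 1.** Divide thirteen standard normal predictors into the independent blocks $\{1,2\}$, $\{3,4\}$, $\{5,6\}$, $\{7,8\}$, $\{9,\ldots,12\}$ and $\{13\}$. Let each block be jointly normal with all correlations equal to $-1/5$, and let

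$$
Y=X_{13}\Bigl(X_1X_2-X_3X_4-X_5X_6-X_7X_8-2\sum_{9\le i<j\le12}X_iX_j\Bigr)+\varepsilon.
$$

Appendix A.3 shows that $D^*_{1|\mathcal C}=D^*_{2|\mathcal C}=0$ for every slicing scheme and every $\mathcal C$ disjoint from $\{1,2\}$. Started from the empty set, the population addition step never admits $X_1$ or $X_2$.

### 3.3. Polynomials with fixed coefficients

The mixtures in Theorem 1 have specially chosen error densities. We now remove this freedom and consider

$$
Y=f(\mathbf X)+\varepsilon,\qquad \mathbf X\sim N(0,I_p), \tag{3.3}
$$

where $f$ is a fixed polynomial and $\varepsilon$ is any independent error with finite moments. A predictor of degree $k$ in $f$ is detected by each of $\mathrm{He}_{2k},\mathrm{He}_{4k},\ldots$. The next theorem shows that all orders in any one gap of this sequence can fail together.

Fix an integer $u\ge0$. Starting from $F_0(x)=x$, define

$$
F_{\ell+1}(x;v_1,\ldots,v_{\ell+1})
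=F_\ell\Bigl(x^2+\sum_{i\le\ell}v_i-v_{\ell+1};\ 4v_1v_{\ell+1},\ldots,4v_\ell v_{\ell+1}\Bigr), \tag{3.4}
$$

$$
d_\ell=2^{\ell+1}(u+1)-1+\sum_{i<\ell}d_i,\qquad \ell\ge1. \tag{3.5}
$$

Let $V_i$ be the sum of squares of a block of $d_i$ predictors. The blocks are disjoint and contain neither $X_1$ nor $X_p$.

**Theorem 3.** *Let $k=2^\ell$ and $f(\mathbf X)=X_pF_\ell(X_1;V_1,\ldots,V_\ell)$. Then $f$ is homogeneous of degree $k+1$ and has degree $k$ in $X_1$. Under model (3.3),*

$$
\mathbb E(\mathrm{He}_r(X_1)\mid Y)=0\qquad\text{whenever}\qquad 2uk<r<2(u+1)k.
$$

Thus, for $k$ a power of two, $\mathrm{He}_r$ detects every fixed-coefficient effect of degree $k$ if and only if $2k$ divides $r$. Corollary 1(a) also remains exact for these degrees.

**Example 2.** For $u=0$ and $\ell=1$, we obtain (1.2). Since $f$ is even in $X_1$, we also have $\mathbb E(X_1X_i\mid Y)=0$ for $i\ne1$. Hence $D^*_{1|\mathcal C}=0$ for every $\mathcal C\not\ni1$, and the matrix in the question of Chen and Meka has a zero first row. For $u=0$ and $\ell=2$,

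$$
f(\mathbf X)=X_p\bigl\{(X_1^2+V_1-V_2)^2-4V_1V_2\bigr\},\qquad V_1\sim\chi^2_3,\quad V_2\sim\chi^2_{10}.
$$

Given $Y$, the first seven moments of $X_1$ are exactly those of $N(0,1)$.

For general scores, the necessity in Theorem 1 does not carry over to fixed coefficients.

**Proposition 2.** *Let $\xi_1,\xi_2,\ldots$ be bounded and algebraically independent over $\mathbb Q$. The score $\psi=\sum_{r\ge1}\xi_r\mathrm{He}_r/r!$ detects every relevant predictor in every model (3.3), of any degree and dimension.*

Independent uniform draws from $[0,1]$ satisfy the hypothesis almost surely. One randomly chosen score therefore serves for all fixed polynomials at once. By Theorem 3, no finite family of polynomial scores does so.

## 4. Concluding remarks

For polynomial effects, the detectability required by sliced inverse methods can be secured through the choice of scores. The exact requirement is a rank divisible by twice the degree. This explains the success of the variance comparison in SIRI on products of distinct independent predictors, and it identifies what must be added for higher powers.

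Our results are exact population statements. They give no sample sizes, and high-order scores can have poor power in small samples. The moment condition in Definition 1 also excludes the ratio models simulated by Jiang and Liu.

For fixed coefficients, we have determined the number of consecutive moments needed only when $k$ is a power of two. For effects of degree at most $k$ in general, Theorems 1 and 3 place it between $k+1$ and $2k$. The first unsettled case is $k=3$.

## Appendix: Proofs

We write $\mathrm i=\sqrt{-1}$. By uniqueness of Fourier transforms, an integrable $U$ satisfies $\mathbb E(U\mid Y)=0$ if and only if $\mathbb E(Ue^{\mathrm itY})=0$ for all real $t$.

### A.1. Proof of Proposition 1

(a) Let $\sigma^2$ and $\sigma_h^2$ be the pooled and within-slice residual variances. They are positive because $\mathbf X$ has a density. Optimality of the within-slice regressions and Jensen's inequality give

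$$
\log\sigma^2\ \ge\ \log\sum_hs_h\sigma_h^2\ \ge\ \sum_hs_h\log\sigma_h^2.
$$

The first inequality is an equality exactly when the pooled residual satisfies the normal equations in every slice. This says that $Z$ and the $ZX_i$ have zero slice means. Given that, the second is an equality exactly when $Z^2-1$ has zero slice means.

(b) The function $c\mapsto\mathbb E(U1\{Y\le c\})$ vanishes identically if and only if $\mathbb E(U\mid Y)=0$. If $Y$ has a continuous distribution, it is a continuous function of $\Pr(Y\le c)$. If it is nonzero somewhere, it is nonzero on an interval of probabilities, and that interval contains a multiple of $1/H$ for all large $H$. ∎

### A.2. Proof of Theorem 1

Put $\alpha=1/k$. Let $\mathcal M$ be the set of finite real signed measures $\nu$ on $\mathbb R$ such that $\int e^{c|y|^\alpha}\,d|\nu|<\infty$ for some $c>0$. Since $|y+z|^\alpha\le|y|^\alpha+|z|^\alpha$, this is a commutative algebra under convolution, with the point mass at zero as unit. Total mass is an algebra homomorphism. Write $\widehat\nu(t)=\int e^{\mathrm ity}\,d\nu$.

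**Lemma 1.**

(a) *If $\nu\in\mathcal M$ has vanishing moments of orders $0,\ldots,q-1$, then $\widehat\nu(t)=(\mathrm it)^q\widehat\rho(t)$ for some $\rho\in\mathcal M$ of total mass $\int y^q\,d\nu/q!$.*

(b) *Let $w_1,\ldots,w_L\in\mathcal M$ have positive total masses, and let $\kappa(y)=e^{-\eta|y|^\alpha}$. For small $\eta>0$, all the functions $\kappa*w_l$ are everywhere positive.*

*Proof.* (a) If $\nu(\mathbb R)=0$, the function $\nu((y,\infty))=-\nu((-\infty,y])$ is $O(e^{-c|y|^\alpha})$. It is therefore the density of a measure $\rho\in\mathcal M$. Integration by parts gives $\widehat\nu=\mathrm it\,\widehat\rho$ and $\int y^s\,d\rho=\int y^{s+1}\,d\nu/(s+1)$. Apply this $q$ times.

(b) Subadditivity gives $|\kappa(y-z)/\kappa(y)-1|\le e^{\eta|z|^\alpha}-1$. Hence

$$
\frac{(\kappa*w_l)(y)}{\kappa(y)}\ \ge\ w_l(\mathbb R)-\int\bigl(e^{\eta|z|^\alpha}-1\bigr)\,d|w_l|(z).
$$

The integral does not depend on $y$, and it tends to zero with $\eta$ by dominated convergence. ∎

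*Proof of Theorem 1.* Suppose that $\psi\in\mathcal V$ has rank $2uk$ for an integer $u\ge1$. Expanding $Y^{2u}$ in powers of $X$ gives

$$
\mathbb E[\psi(X)Y^{2u}]=\mathbb E(a_k^{2u})\,\mathbb E[\psi(X)X^{2uk}]\ne0.
$$

This proves sufficiency.

Now suppose that no rank in $\mathcal V$ is a multiple of $2k$. We may assume $m=\dim\mathcal V\ge1$. The subspaces of $\mathcal V$ orthogonal to $x,\ldots,x^r$ lose at most one dimension each time $r$ increases, and their intersection is zero. So $\mathcal V$ has a basis $\psi_1,\ldots,\psi_m$ with distinct ranks $r_1,\ldots,r_m$. For a polynomial $g$ of degree at most $k$, define

$$
q_i=\lceil r_i/k\rceil,\qquad P_i(g)=\frac{\mathbb E[\psi_i(X)g(X)^{q_i}]}{q_i!},\qquad P=(P_1,\ldots,P_m)^T.
$$

Since $qk<r_i$ for $q<q_i$,

$$
\mathbb E[\psi_i(X)g(X)^q]=0,\qquad 0\le q<q_i. \tag{A.1}
$$

We first choose classes that cancel the leading moments $P_i$. We then choose error densities that make the cancellation exact.

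*Step 1: for every nonzero $\lambda\in\mathbb R^m$, some $g$ has $\lambda^TP(g)<0$.* Let $q$ be the largest $q_i$ with $\lambda_i\ne0$, and put $\psi=\sum_{i:q_i=q}\lambda_i\psi_i$. Its rank $r$ satisfies $(q-1)k<r\le qk$. As $c\to+\infty$,

$$
\lambda^TP(cg)=c^q\,\mathbb E[\psi(X)g(X)^q]/q!+O(c^{q-1}).
$$

It suffices to make $\mathbb E[\psi g^q]$ negative. Write $M_s=\mathbb E[\psi(X)X^s]$, so that $M_s=0$ for $s<r$ and $M_r\ne0$.

If $r=qk$, then $q$ is odd because $2k$ does not divide $r$. One of $g=\pm x^k$ works.

If $r<qk$, put $\delta=qk-r\in\{1,\ldots,k-1\}$ and $g=x^k+bx^{k-\delta}$. Then $g^q=x^{qk}+qb\,x^r$ plus terms of degree below $r$. Thus $\mathbb E[\psi g^q]=M_{qk}+qbM_r$, which is negative for a suitable $b$.

*Step 2: choice of the classes.* By Step 1, the convex cone generated by the vectors $P(g)$ lies in no closed half-space through the origin. It is therefore all of $\mathbb R^m$. Choose $g_1,\ldots,g_m$ whose vectors form a basis, and put $g_{m+1}=x^k$. By Carathéodory's theorem, $-\sum_{l\le m+1}P(g_l)$ is a positive combination of at most $m$ further vectors $P(g_l)$. We obtain $L\le2m+1$ polynomials and a vector $\pi\in(0,\infty)^L$ such that the matrix $B_0=(P_i(g_l))$ satisfies

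$$
\operatorname{rank}B_0=m,\qquad B_0\pi=0. \tag{A.2}
$$

*Step 3: an exact solution in signed measures.* Define $\nu_{il}(E)=\mathbb E[\psi_i(X)1\{g_l(X)\in E\}]$. Since $|g_l(x)|^\alpha\le C(1+|x|)$, Condition 1 and the Cauchy–Schwarz inequality show that $\nu_{il}\in\mathcal M$. By (A.1) and Lemma 1(a), there are measures $B_{il}\in\mathcal M$ with

$$
\mathbb E[\psi_i(X)e^{\mathrm itg_l(X)}]=(\mathrm it)^{q_i}\widehat B_{il}(t),\qquad B_{il}(\mathbb R)=P_i(g_l). \tag{A.3}
$$

Regard $B=(B_{il})$ as a matrix over $\mathcal M$, so that products of entries are convolutions. Put

$$
G=BB^T,\qquad w=\det(G)\,\pi-B^T\operatorname{adj}(G)\,B\pi\ \in\mathcal M^L.
$$

The identity $G\operatorname{adj}(G)=\det(G)I$ gives $Bw=0$. Taking total masses and using (A.2) gives

$$
w_l(\mathbb R)=\det(B_0B_0^T)\,\pi_l>0.
$$

*Step 4: positivity.* Choose $\kappa$ by Lemma 1(b). Let $(J,\varepsilon)$ be independent of $X$, with

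$$
\Pr(J=l,\ \varepsilon\in dy)=c_0\,(\kappa*w_l)(y)\,dy,
$$

where $c_0>0$ is the normalizing constant. These measures belong to $\mathcal M$, so $\varepsilon$ has all moments. The class with $g_l=x^k$ has positive probability, so (3.1) is an effect of degree $k$. Finally, (A.3) and $Bw=0$ give

$$
\mathbb E[\psi_i(X)e^{\mathrm itY}]=c_0\,(\mathrm it)^{q_i}\,\widehat\kappa(t)\sum_l\widehat B_{il}(t)\widehat w_l(t)=0
$$

for all $i$ and $t$. Hence $\mathcal V$ does not detect $X$. ∎

### A.3. Proofs of Theorem 2 and Example 1

*Proof of Theorem 2.* Necessity in (a) is Theorem 1 with $p=1$.

For sufficiency, put $\mathcal B=\mathcal A\setminus\mathcal C$ and $\mathbf v_j=\operatorname{Cov}(\mathbf X,Z_{j|\mathcal C})$ for $j\in\mathcal B$. These vectors vanish on $\mathcal C$. On $\mathcal B$, they are positive multiples of the columns of the nonsingular matrix $\operatorname{Cov}(\mathbf X_{\mathcal B}\mid\mathbf X_{\mathcal C})$. If all the directional derivatives $\partial_{\mathbf v_j}f$ vanished identically almost surely, then so would $\partial_if$ for every $i\in\mathcal B$. This contradicts the definition of $\mathcal A$.

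Choose $j\in\mathcal B$ with $\Pr(\partial_{\mathbf v_j}f\not\equiv0)>0$. Put $Z=Z_{j|\mathcal C}$ and $\widetilde{\mathbf X}=\mathbf X-Z\mathbf v_j$. By normality, $(\widetilde{\mathbf X},f)$ is independent of $Z$, and

$$
Y=\sum_{i=0}^Ka_iZ^i,\qquad a_i=\partial_{\mathbf v_j}^if(\widetilde{\mathbf X})/i!.
$$

The $a_i$ have all moments. Those with $i\ge1$ cannot all vanish almost surely, since then $\partial_{\mathbf v_j}f(\mathbf X)=0$ almost surely, whereas a nonzero polynomial vanishes only on a null set. Thus $Z$ has an effect of some degree $k\in\{1,\ldots,K\}$, and Theorem 1 applies.

For (b), the case $k=1$ follows from Theorem 1. If $k=2$, then $a_2$ is a nonzero constant and $\mathbb E[\mathrm{He}_2(Z)Y]=2a_2\ne0$. ∎

*Verification of Example 1.* Write $Y=X_{13}Q+\varepsilon$. Put $c=12/5$ and $\Delta(t)=1+\frac25t(1-ct)$. Conditioning on $X_1$ gives $\mathbb E(e^{tX_1X_2}\mid X_1)=\exp\{(1-\Delta(t))X_1^2/2\}$. For small $|t|$, it follows that

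$$
\mathbb Ee^{tX_1X_2}=\Delta(t)^{-1/2},\qquad
\mathbb E[(X_1^2-1)e^{tX_1X_2}]=-\tfrac25t(1-ct)\Delta(t)^{-3/2}.
$$

The covariance matrix of the four-variable block has eigenvalue $2/5$ on the constant vector and $6/5$ on its orthogonal complement. The contribution of this block to $Q$ is $\sum X_i^2-(\sum X_i)^2$, which is distributed as $\frac65(\chi_3^2-\chi_1^2)$ with independent terms. Its moment generating function is $(1-ct)^{-3/2}(1+ct)^{-1/2}$. Therefore

$$
\mathbb E[(X_1^2-1)e^{tQ}]=-\tfrac25t\,\{\Delta(t)\Delta(-t)\}^{-3/2}(1-c^2t^2)^{-1/2}.
$$

This is odd in $t$. By uniqueness of Laplace transforms, $X_1^2-1$ is orthogonal to every bounded even function of $Q$. Since $X_{13}$ is symmetric, $\mathbb E(X_1^2-1\mid Y)=0$. The same holds for $X_2$.

Changing the signs of $X_1$ and $X_2$ together leaves $Y$ and the law of $\mathbf X$ unchanged. Hence $\mathbb E(X_j\mid Y)=\mathbb E(X_jX_i\mid Y)=0$ for $j\le2<i$. For $\mathcal C$ disjoint from $\{1,2\}$ we have $Z_{j|\mathcal C}=X_j$, and Proposition 1 applies. ∎

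### A.4. Proof of Theorem 3

**Lemma 2.** *Let $X\sim N(0,1)$, and let $T$ be smooth on $\mathbb R$, with $T$ and each of its derivatives polynomially bounded. For integers $0\le j\le b$ and $U\sim\chi^2_{2b+1}$,*

$$
\mathbb E[\mathrm{He}_{2j}(X)T(X^2)]=\frac{(2j)!}{j!}\,\mathbb E\bigl[\{\partial^j(1-2\partial)^{b-j}T\}(U)\bigr].
$$

*Proof.* The generating function of the Hermite polynomials gives, for purely imaginary $z$,

$$
\sum_r\frac{a^r}{r!}\mathbb E[\mathrm{He}_r(X)e^{zX^2}]=(1-2z)^{-1/2}\exp\Bigl(\frac{a^2z}{1-2z}\Bigr).
$$

So for $T(y)=e^{zy}$, both sides of the claim equal $\frac{(2j)!}{j!}z^j(1-2z)^{-j-1/2}$. Fourier inversion gives the claim for smooth compactly supported $T$. Smooth truncation and dominated convergence give the general case. ∎

**Lemma 3.** *Let $X\sim N(0,1)$, $U\sim\chi^2_{d_0}$, $V_i\sim\chi^2_{d_i}$ for $1\le i\le\ell$, and $W\sim\chi^2_d$ be independent, where $d=d_0+\cdots+d_\ell$. With $\tau=2\sqrt W$,*

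$$
\Bigl(U+\sum_iV_i-W,\ 4V_1W,\ldots,4V_\ell W\Bigr)\ \overset d=\ (\tau X,\ \tau^2V_1,\ldots,\tau^2V_\ell).
$$

*Proof.* Put $A=U+\sum_iV_i\sim\chi^2_d$. The vector of ratios $V_i/A$ is independent of $(A,W,X)$. It is therefore enough to prove

$$
(A-W,\ 4AW)\ \overset d=\ (2\sqrt W X,\ 4AW).
$$

Each side has the form $(R\zeta,\ R^2(1-\zeta^2))$. On the left, take $R=A+W$ and $\zeta=(A-W)/(A+W)$. On the right, take $R=2\sqrt{W(X^2+A)}$ and $\zeta=X/\sqrt{X^2+A}$.

In both cases $\zeta$ is independent of $R$ and has density proportional to $(1-\zeta^2)^{d/2-1}$ on $(-1,1)$. For purely imaginary $z$, the two values of $\mathbb ER^{2z}$ are

$$
4^z\,\frac{\Gamma(d+2z)}{\Gamma(d)}\qquad\text{and}\qquad
16^z\,\frac{\Gamma(d/2+z)\,\Gamma((d+1)/2+z)}{\Gamma(d/2)\,\Gamma((d+1)/2)}.
$$

They agree by the duplication formula, so the two laws of $R$ agree. ∎

*Proof of Theorem 3.* Induction in (3.4) gives

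$$
F_\ell(cx;c^2\mathbf v)=c^{2^\ell}F_\ell(x;\mathbf v),\qquad F_\ell(x;\mathbf 0)=x^{2^\ell}. \tag{A.4}
$$

This proves the statements about degrees. Write $X=X_1$, and let $I_\ell$ be the set of integers from $2^{\ell+1}u+1$ to $b_\ell=2^{\ell+1}(u+1)-1$. We claim that

$$
\mathbb E\bigl[\mathrm{He}_r(X)\cos\{tF_\ell(X;\mathbf V)\}\bigr]=0\qquad\text{for all }r\in I_\ell,\ t\in\mathbb R. \tag{A.5}
$$

For $\ell=0$, we have $I_0=\{2u+1\}$, and the claim holds by parity.

Assume (A.5) at level $\ell$. Since $F_{\ell+1}$ is even in $x$, only even $r\in I_{\ell+1}$ need attention. These are the numbers $r=2j$ with $j\in I_\ell$. Fix $t$ and define

$$
\Phi_s(x;\mathbf v)=\partial_x^s\cos\{tF_\ell(x;\mathbf v)\},
$$

$$
T(y)=\mathbb E\,\Phi_0\Bigl(y+\sum_{i\le\ell}V_i-V_{\ell+1};\ 4V_1V_{\ell+1},\ldots,4V_\ell V_{\ell+1}\Bigr).
$$

Each $\Phi_s$ is polynomially bounded, so we may differentiate under the expectation.

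The quantity to be shown zero is $\mathbb E[\mathrm{He}_{2j}(X)T(X^2)]$. By Lemma 2, it is a linear combination of the numbers $\mathbb ET^{(s)}(U)$, where $U\sim\chi^2_{2b_\ell+1}$ and $j\le s\le b_\ell$. All these $s$ belong to $I_\ell$.

By (3.5), $d_{\ell+1}=2b_\ell+1+\sum_{i\le\ell}d_i$. Lemma 3 therefore gives

$$
\mathbb ET^{(s)}(U)=\mathbb E\,\Phi_s(\tau X;\tau^2V_1,\ldots,\tau^2V_\ell),
$$

with $\tau>0$ independent of $(X,V_1,\ldots,V_\ell)$. By (A.4) and Gaussian integration by parts, the conditional expectation of the integrand given $\tau$ is

$$
\tau^{-s}\,\mathbb E\bigl[\mathrm{He}_s(X)\cos\{t\tau^{2^\ell}F_\ell(X;\mathbf V)\}\bigm|\tau\bigr].
$$

This is zero by the induction hypothesis, which proves (A.5).

Since $X_p$ is symmetric and independent of the other variables,

$$
\mathbb E[\mathrm{He}_r(X_1)e^{\mathrm itY}]=\mathbb E(e^{\mathrm it\varepsilon})\;\mathbb E[\mathrm{He}_r(X_1)\cos(tX_pF_\ell)].
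$$

Conditioning on $X_p$ and applying (A.5) shows that this vanishes for every $r\in I_\ell$. ∎

### A.5. Proof of Proposition 2

The series converges in $L^2$, and $\mathbb E[\psi(X_1)\mathrm{He}_r(X_1)]=\xi_r$. Suppose that $f$ has degree $k\ge1$ in $X_1$ but $\mathbb E(\psi(X_1)\mid Y)=0$. The binomial theorem and induction on $q$ give $\mathbb E[\psi(X_1)f(\mathbf X)^q]=0$ for all $q$.

Let $\mathbb F$ be the field generated over $\mathbb Q$ by the coefficients of $f$. It has finite transcendence degree $N_0$. Normal moments are integers, so $\mathbb E(f^{2u}\mid X_1)$ is a polynomial with coefficients in $\mathbb F$. Its degree is exactly $2uk$, because its leading coefficient is the mean of an even power of a nonzero polynomial. Expanding it in Hermite polynomials shows that

$$
\xi_{2uk}\in\mathbb F(\xi_1,\ldots,\xi_{2uk-1})\qquad\text{for every }u\ge1.
$$

Hence $\mathbb F(\xi_1,\ldots,\xi_{2Nk})$ has transcendence degree at most $N_0+2Nk-N$ over $\mathbb Q$. For $N>N_0$, this contradicts the algebraic independence of $\xi_1,\ldots,\xi_{2Nk}$. ∎
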